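# A Short Proof of the Quadratic Bound for Random-Facet on Linearly Inducible Matoušek Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gärtner proved that the RANDOM-FACET simplex algorithm takes an expected number of at most $\frac32\binom n2+2$ pivot steps, from any start vertex, on every Matoušek orientation that is induced by a linear program over a combinatorial $n$-cube.

I give a short, self-contained proof of this theorem. Under the same assumptions, it yields the smaller bound

$$\frac{n(n+3)}{4}.$$

The proof rests on an exact identity for these orientations: the expected number of steps in the recursive call that follows a pivot step equals the outdegree of its start vertex in the current face.

## 1 Introduction

The subject of this paper is the main theorem of Gärtner's article [2, Theorem 5.3]. This section sets up the terminology, proves the one geometric fact that is needed, and states the algorithm. Section 2 defines Matoušek's orientations, Section 3 derives a known property of those that come from linear programs, and Section 4 contains the new analysis.

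**Combinatorial Cubes.** A *combinatorial $n$-cube* is a polytope with the face lattice of $[0,1]^n$. We label its vertices by the vectors in $GF(2)^n$, so that the neighbor of $v$ in direction $i$ is $v+\mathbf e_i$. For $S\subseteq[n]:=\{1,\dots,n\}$, the face through $v$ spanned by the directions in $S$ has the vertex set

$$(v,S):=\{u\mid u_i=v_i\text{ for all }i\notin S\}.$$

**Polytope Orientations.** A linear function $c$ is *generic* on a polytope if its values at the vertices are distinct. We think of $c$ as height and direct all edges downwards. The basic fact behind the simplex method is that, within any face, a directed path leads from each vertex to the lowest one.

**Definition 1.1** *An orientation of the $n$-cube is* linearly inducible *if it arises in this way from a generic linear function on a combinatorial $n$-cube.*

As in [2], geometry enters through the three-dimensional case of a theorem of Holt and Klee [5]. It is quoted without proof in [2]. For completeness I include a proof, which is a version of Holt and Klee's projection argument.

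**Lemma 1.2** *Let $c$ be generic on a 3-polytope $\mathcal Q$, with highest vertex $s$ and lowest vertex $t$. For any two vertices $x,y\notin\{s,t\}$, some directed path from $s$ to $t$ avoids both $x$ and $y$.*

**Proof.** Take an affine function $h$ that vanishes at $s,x,y$, but not on all of $\mathcal Q$. Choose its sign so that $h(t)\ge0$ and $h$ is positive somewhere on $\mathcal Q$. Project $\mathcal Q$ to the plane by $q\mapsto(c(q),h(q))$. The upper boundary of the image is the graph of a concave function on $[c(t),c(s)]$. This function is nonnegative at both ends and positive somewhere, so it is positive on the open interval.

Each segment of the upper boundary has a face of $\mathcal Q$ as its preimage. In each of these faces, take a directed path from the highest to the lowest vertex. Since $c$ is generic, these paths join to form a directed path from $s$ to $t$. All its inner vertices satisfy $h>0$, so it avoids $x$ and $y$. □

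**Abstract Objective Functions.** Any injective real function $\phi$ on the vertices orients the cube, with edges pointing to the smaller value. It is an *abstract objective function* if every nonempty face has a unique sink.

RANDOM-FACET, due to Kalai [6] and to Matoušek, Sharir and Welzl [8], finds the sink of such a cube in an expected number of at most $e^{2\sqrt n}$ steps. A class of examples due to Matoušek [7] shows that $\exp(\Omega(\sqrt n))$ steps can be necessary; see [2] for both results in the language of cubes. Gärtner's theorem says that the linearly inducible members of this class need only quadratically many steps.

**The Random-Facet Algorithm.** We use exactly the version analyzed in [2].

**Algorithm 1.3**

```
RANDOM-FACET(v, S):
  IF S = ∅ THEN RETURN v
  pick a uniformly random i ∈ S
  v' := RANDOM-FACET(v, S \ {i})
  IF φ(v') < φ(v' + e_i) THEN RETURN v'
  ELSE RETURN RANDOM-FACET(v' + e_i, S)
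```

All random choices are independent. The move from $v'$ to $v'+\mathbf e_i$ is a *pivot step*. By induction on $|S|$ and, for fixed $S$, on $\phi(v)$, the call follows a directed path and returns the sink of the face, denoted by $\operatorname{sink}(v,S)$. We write $P(v,S)$ for its expected number of pivot steps.

## 2 Matoušek's Abstract Objective Functions

Let $A=(a_{ki})\in GF(2)^{n\times n}$ be upper-triangular with ones on the diagonal. Let $\phi(v)$ be the vector $Av$, read as a binary number whose most significant bit is $(Av)_n$. The resulting orientation is the *Matoušek orientation* of $A$. Define

$$\operatorname{out}(v):=\{i\mid (Av)_i=1\},\qquad C_i:=\{k\mid a_{ki}=1\}.$$

Thus $C_i$ is the support of column $i$, and its largest element is $i$. We write $\triangle$ for the symmetric difference.

**Observation 2.1**

*(i) We have $\operatorname{out}(v+\mathbf e_i)=\operatorname{out}(v)\,\triangle\, C_i$. The edge at $v$ in direction $i$ is outgoing if and only if $i\in\operatorname{out}(v)$.*

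*(ii) The map $u\mapsto\operatorname{out}(u)\cap S$ is a bijection from the face $(v,S)$ to the subsets of $S$. In particular, the face has a unique sink and a unique source.*

**Proof.** (i) Adding $\mathbf e_i$ to $v$ adds column $i$ to $Av$, and the most significant bit that changes is bit $i$.

(ii) Let $i\in S$ be the largest coordinate in which two distinct vertices $u,u'$ of the face differ. By triangularity, $(Au)_i\ne(Au')_i$. So the map is injective, and both sides have $2^{|S|}$ elements. □

## 3 Linearly Inducible Matoušek Orientations

Call $A$ *laminar* if for all $i<j$,

$$C_i\subseteq C_j\quad\text{or}\quad C_i\cap C_j=\emptyset.$$

Examples are the standard cube, with $C_i=\{i\}$, and the Klee-Minty cube, with $C_i=[i]$.

**Lemma 3.1** *If the Matoušek orientation of $A$ is linearly inducible, then $A$ is laminar.*

This structure is known. Gärtner excluded two $(3\times3)$-submatrices by means of the Holt-Klee theorem [2, Lemma 5.1 (i)]. Weber and Gärtner showed that $A$ then describes the reflexive transitive closure of a rooted forest [10, Lemmas 4.3 and 4.4], which is equivalent to laminarity; see also [4]. The following proof treats both submatrices at once.

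**Proof.** Suppose the condition fails for $i<j$. Then $C_i$ has elements both inside and outside $C_j$. So there is $k\in C_i$ such that exactly one of $k,i$ lies in $C_j$. Note that $k<i<j$.

Consider the 3-face $(\mathbf 0,\{k,i,j\})$, and name each of its vertices $u$ by the set $\operatorname{out}(u)\cap\{k,i,j\}$. A step in direction $k$ toggles $k$ in this set. A step in direction $i$ toggles $k$ and $i$. A step in direction $j$ toggles $j$ and exactly one of $k,i$. This gives the following successors within the face.

| vertex | all successors |
|---|---|
| $\{k,i,j\}$ | $\{i,j\}$, $\{j\}$, and one of $\{k\},\{i\}$ |
| $\{j\}$ | one of $\{k\},\{i\}$ |
| $\{i\}$ | $\{k\}$ |

Hence every directed path in the face from the source $\{k,i,j\}$ to the sink $\emptyset$ meets $\{i,j\}$ or $\{k\}$. This contradicts Lemma 1.2. □

## 4 The Quadratic Bound

Given $v$ and $S$, let $m:=|S|$, and let $J\subseteq S$ be the set of coordinates in which $v$ differs from $\operatorname{sink}(v,S)$. For $i\in J$, define

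$$v^{(i)}:=\operatorname{sink}(v,S\setminus\{i\})+\mathbf e_i.$$

We begin with the standard recurrence for the algorithm, cf. [2, Lemma 5.2].

**Lemma 4.1** *For every Matoušek orientation and $m>0$,*

$$P(v,S)=\frac1m\sum_{i\in S}P(v,S\setminus\{i\})+\frac1m\sum_{i\in J}\bigl(1+P(v^{(i)},S)\bigr), \tag{1}$$

*and*

$$\operatorname{out}(v^{(i)})\cap S=(C_i\cap S)\setminus\{i\},\qquad i\in J. \tag{2}$$

**Proof.** Suppose the algorithm picks $i$. The first recursive call returns the sink $v'$ of the facet $(v,S\setminus\{i\})$. This is the sink of $(v,S)$ exactly if the facet contains $\operatorname{sink}(v,S)$, that is, if $i\notin J$. In that case the algorithm stops.

If $i\in J$, then $\operatorname{out}(v')\cap S=\{i\}$, and the algorithm pivots to $v^{(i)}$ and starts afresh. This proves (1), and (2) follows from Observation 2.1 (i). □

Call $v$ *closed in $S$* if the set $D=\operatorname{out}(v)\cap S$ satisfies

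$$C_k\cap S\subseteq D\quad\text{for all }k\in D.$$

The next lemma is the key step. It says that every pivot step ends in a closed vertex, and that the cost of a closed vertex is its outdegree.

**Lemma 4.2** *Let $A$ be laminar.*

*(i) For all $v$, $S$ and $i\in J$, the vertex $v^{(i)}$ is closed in $S$.*

*(ii) If $v$ is closed in $S$, then $P(v,S)=|\operatorname{out}(v)\cap S|$.*

**Proof.** (i) If $k\in C_i\setminus\{i\}$, then $k<i$ and $k\in C_k\cap C_i$, so $C_k\subseteq C_i\setminus\{i\}$. Now apply (2).

(ii) Let $D:=\operatorname{out}(v)\cap S$ and $d:=|D|$. We use induction on $m+d$, the case $m=0$ being trivial.

Since $v$ is closed, $D$ is the union of the sets $C_i\cap S$, $i\in D$. These sets are distinct, having distinct largest elements. By laminarity, the inclusion-maximal ones partition $D$. Flipping the coordinates of $v$ that index these maximal sets therefore turns $D$ into $\emptyset$, by Observation 2.1 (i), and so leads to the sink. Hence these coordinates form the set $J$, and

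$$\sum_{i\in J}|C_i\cap S|=d.$$

The induction hypothesis applies to every term on the right of (1). Indeed, $v$ is closed in $S\setminus\{i\}$, with outdegree $|D\setminus\{i\}|$, and $v^{(i)}$ is closed in $S$, with outdegree $|C_i\cap S|-1<d$. Therefore

$$m\,P(v,S)=\sum_{i\in S}|D\setminus\{i\}|+\sum_{i\in J}|C_i\cap S|=(m-1)d+d=md.\qquad\square$$

**Theorem 4.3** *On any linearly inducible Matoušek orientation of the $n$-cube, and from any start vertex, the expected number of pivot steps of RANDOM-FACET is at most*

$$\frac{n(n+3)}4\;<\;\frac32\binom n2+2.$$

**Proof.** By Lemma 3.1, $A$ is laminar. Lemma 4.2 and (2) give $1+P(v^{(i)},S)=|C_i\cap S|$. So for every $v$, closed or not, (1) becomes

$$P(v,S)=\frac1m\sum_{i\in S}P(v,S\setminus\{i\})+\frac1m\sum_{i\in J}|C_i\cap S|. \tag{3}$$

The last sum is at most the number of ones in a triangular $(m\times m)$-matrix, hence at most $m(m+1)/2$. Since $P(v,\emptyset)=0$, induction gives

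$$P(v,[n])\le\sum_{m=1}^n\frac{m+1}2=\frac{n(n+3)}4.$$

Gärtner's bound $\frac32\binom n2+2$ exceeds this by $(n-1)(n-2)/2+1>0$. □

This completes the proof of the main theorem. As a by-product, (3) determines the cost of the worst start vertex of each instance up to a factor of two.

**Corollary 4.4** *Let $A$ be laminar, with $N$ one-entries. Then $P(v,[n])\le(n+N)/2$ for all $v$, and the average of $P(v,[n])$ over all $v$ is exactly $(n+N)/4$.*

**Proof.** Let $r(S)$ count the off-diagonal ones of $A$ with row and column in $S$, and put $B(S):=m+r(S)/2$. We have

$$\sum_{i\in S}|C_i\cap S|=m+r(S),\qquad \sum_{i\in S}r(S\setminus\{i\})=(m-2)\,r(S).$$

Thus $B$ satisfies recurrence (3) with $J$ replaced by $S$, and $P(v,S)\le B(S)$ follows by induction.

For fixed $S$ and $i\in S$, exactly half of the vertices of each face spanned by $S$ have $i\in J$. Averaging (3) over $v$ therefore shows, again by induction, that the average of $P(v,S)$ is $B(S)/2$. Finally, $B([n])=(n+N)/2$. □

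For the Klee-Minty cube, which is linearly inducible, the average is $n(n+3)/8$. So Theorem 4.3 is tight up to a factor of two.

## 5 Discussion

The strategy of applying the Holt-Klee theorem to 3-faces, and then studying the vertices reached by a pivot step, is Gärtner's [2]. His proof establishes two disjointness claims about the columns of $A$ and deduces that $A^{-1}$ is sparse. The first of these claims is related to the partition in Lemma 4.2. The forest description of [10, 4] gives a shorter route to this sparsity, and I claim no novelty for the statements in Sections 1 to 3.

The main simplification is in the runtime analysis. In [2], the calls that follow a pivot step are bounded only in sum. This takes a reformulation of the algorithm in terms of the values $Av$, a theorem on the removal of fixed indices, and an identification of pivot events with entries of inverse submatrices. The outcome is an auxiliary recurrence with the unknown sum on both sides. Lemma 4.2 replaces all of these steps by a single induction that evaluates each call exactly. This also lowers the leading coefficient from $3/4$ to $1/4$.

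The closest precedent for Section 4 that I know is the exact analysis of RANDOM-FACET on the Klee-Minty cube by Gärtner, Henk and Ziegler [3]. The special case $C_i=[i]$ of the results above should be credited to that work. The point here is that the outdegree identity holds for every laminar matrix, with a direct proof. Tschirschnitz's report [9] also studies randomized pivot rules on Matoušek's class; I have not been able to compare its full text with the present argument.

Linear inducibility was used only through Lemma 1.2. Theorem 4.3 therefore holds for every Matoušek orientation in which each 3-face has three internally disjoint directed paths from its source to its sink. It does not extend to linear programs in general, for which Friedmann, Hansen and Zwick have proved a superpolynomial lower bound for RANDOM-FACET [1].
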